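# Optimal Refitting Schemes for Permutation Tests with Cross-Fitted Doubly Robust Kernel Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation tests for distributional treatment effects rely on statistics that contain trained models. Cross-fitting lets every observation contribute to such a statistic, but exact calibration then appears to require retraining for every permutation. We show that much of this retraining can be skipped without changing the test. Our algorithm returns a p-value with exactly the distribution of the fully refitted one. It retrains on a fraction $W$ of the permutations, where $W$ is the p-value obtained by merging the folds under arbitrary dependence. This fraction is optimal, including its constant: with $K$ folds and a black-box learner, confirming an effect at level $\alpha$ takes between $KW/\alpha$ and $K+KW/\alpha$ fits. For doubly robust kernel statistics combined by Fisher's rule, the worst-case cost is of order $\alpha^{-(K-1)/K}$. It is $\alpha^{-r/K+o(1)}$ if each model is trained on the preceding $r$ folds. In contrast, schemes that choose their training permutations in advance need $\alpha^{-1+o(1)}$ fits.

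## 1 Introduction

We study how often models must be retrained in an exact test for distributional treatment effects. Fawkes et al. (2022) test for such effects with doubly robust kernel statistics. They fit a propensity score and a conditional mean embedding on one part of the data, evaluate on the other, and control the cost by allowing only a fixed number of permutations of the training part. Doubly robust estimators, however, are usually cross-fitted, so that every part is evaluated in turn (Chernozhukov et al., 2018). Every permutation then changes some training set. How many fits does an exact test need in this case, and on which permutations should they be spent? We make three contributions.

1. We give an algorithm that reproduces the distribution of the fully refitted permutation p-value, for every data set and learner. It uses each fitted model to choose the permutation on which the others are trained. For any rule that combines the fold p-values, the fraction of permutations it refits is at most the worst-case p-value $W$ of that rule (Theorem 1).

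2. We prove a matching lower bound for all black-box tests, which fixes the optimal number of fits up to an additive $K$ (Theorem 2).

3. For the doubly robust kernel statistics with Fisher's rule, we show that the exponent of $1/\alpha$ in the cost is the fraction of folds used to train each model (Theorem 3). Two-fold cross-fitting therefore costs order $\alpha^{-1/2}$ fits. Training permutations that are drawn in advance cannot improve on the exponent 1 (Theorem 4).

### 1.1 Related work

Our starting point is the permutation scheme of Fawkes et al. (2022), whose validity rests on Ramdas et al. (2023). Exact tests for cross-validated statistics retrain for every permutation (Ojala and Garriga, 2010; Guo et al., 2025), and so need at least $K/\alpha$ fits to reject. Early stopping (Besag and Clifford, 1991) saves work on data that are not significant. Domingo-Enrich et al. (2025) make each permutation cheaper for statistics of a known form.

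Other work avoids retraining. Tansey et al. (2018) permute held-out data only. Wang and Chan (2026) freeze the predictions, and are exact when these do not depend on the assignment. Du et al. (2026) show that a worst-case learner divides the tail exponent of $K$-fold cross-validation by $K$, and obtain an exact test by training on earlier folds only. One can also merge the fold p-values under arbitrary dependence (Rüschendorf, 1982; Vovk and Wang, 2020; Vovk et al., 2022). We use the dual solutions from that theory as sampling distributions.

Our sampling step is a weighted form of the union estimator of Karp et al. (1989), which Naiman and Priebe (2001) applied to scan statistics. Harrison (2012) gives valid importance sampling p-values for proposals that do not depend on the observed statistic. Our proposal does depend on it. The black-box model is in the spirit of Kim and Barber (2023) and Luo and Barber (2024). The sums and polynomial codes in our lower bounds are standard devices in guessing games and index coding (Birk and Kol, 1998; Riis, 2007). To our knowledge, the link between worst-case p-values and the number of fits is new, as are the resulting rates.

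## 2 Background and Notation

### 2.1 Causal Set Up

Each unit has covariates $x_i$, a binary treatment $t_i$ and an outcome $y_i$. The units are grouped into matched sets with one treated unit each, and the matched sets are divided into $K\ge2$ folds. Let $\Omega_k$ be the set of ways to choose the treated unit in every matched set of fold $k$. An *assignment* is an element $z=(z_1,\dots,z_K)$ of $\Omega=\prod_k\Omega_k$. We write $z^{\rm obs}$ for the observed assignment, and $z_{-k}$ for $z$ without its $k$th entry.

We test the sharp null $Y_i(1)=Y_i(0)$ and, as in Fawkes et al. (2022), assume exact matching. Under the null, $z^{\rm obs}$ is then uniform on $\Omega$ given the covariates, outcomes and matched sets (Rosenbaum, 2002). We condition on these throughout, and $Z$ denotes a uniform element of $\Omega$.

### 2.2 Doubly Robust Kernel Statistics

Let $\ell$ be a kernel on the outcome space with RKHS $\mathcal H_{\mathcal Y}$. A *fit* for fold $k$ runs the learner on the other folds, with some assignment $z_{-k}$. It returns a propensity model and a conditional mean embedding. Write $\hat e_i=\hat e(x_i,1)$ and $\hat\mu_{it}=\hat\mu_{Y\mid X=x_i,T=t}$. Up to constants, the statistics for the distributional average treatment effect (DATE) and the distributional effect of treatment on the treated (DETT) are the norms of

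$$V_k^{\rm DATE}=\sum_{i\in\text{fold }k}\frac{t_i-\hat e_i}{\hat e_i(1-\hat e_i)}\big\{\ell(y_i,\cdot)-(1-\hat e_i)\hat\mu_{i1}-\hat e_i\hat\mu_{i0}\big\},$$

$$V_k^{\rm DETT}=\sum_{i\in\text{fold }k}\frac{t_i-\hat e_i}{1-\hat e_i}\big\{\ell(y_i,\cdot)-\hat\mu_{i0}\big\}.$$

We write $V_k$ for either one. Permuting fold $k$ alone needs no further fit, and gives the *fold p-value*

$$p_k(z)=P\big(\|V_k(Z_k,z_{-k})\|\ge\|V_k(z)\|\big).\tag{1}$$

It satisfies

$$P\big(p_k(Z_k,z_{-k})\le u\big)\le u\qquad\text{for all }u>0\text{ and all }z_{-k}.\tag{2}$$

A *general learner* is one whose fits return any functions $p_k(\cdot,z_{-k}):\Omega_k\to(0,1]$ that satisfy (2). The seed of a randomised learner is held fixed.

### 2.3 Cross-Fitted Permutation Tests

Let $S(z)$ be a statistic computed from the $K$ fits at $z$, with small values significant. Its permutation p-value is

$$p^*=P\big(S(Z)\le S(z^{\rm obs})\big).$$

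The *fully refitted test* draws $B$ uniform assignments and lets $I_b$ indicate that the $b$th has $S\le S(z^{\rm obs})$. It reports the valid p-value

$$\hat p=\frac{1+\sum_{b=1}^B I_b}{B+1},\tag{3}$$

at a cost of $K(B+1)$ fits. We compare it with the following class of tests, counting only fits as a cost.

**Definition 1.** A *black-box test* sees the data and makes the $K$ fits at $z^{\rm obs}$. It may then make further fits, chosen using randomness and earlier outputs. It has no other access to the learner. It has *level* $\alpha$ if, for every data set and learner, it rejects with probability at most $\alpha$ when $z^{\rm obs}$ is uniform. It is *oblivious* if it chooses its list of fits without using the output of any fit.

**Combination rules.** Our main statistics are $S=F(p_1,\dots,p_K)$, where the *combination rule* $F:(0,1]^K\to\mathbb R$ is continuous and strictly increasing in each argument. Fisher's rule is $\Pi=\prod_kp_k$. Define

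$$W(s)=\sup P\big(F(U_1,\dots,U_K)\le s\big),$$

with the supremum over all joint laws with uniform marginals. Then $p^*\le W(S(z^{\rm obs}))$, so the right side is a valid p-value that needs no refitting. It can be far larger than $p^*$.

## 3 Thinned Permutation Tests

Most permutations in (3) contribute a zero. If a permutation contributes a one, then some fold must look unusual to its own model, and (2) bounds the probability of this whatever the learner does. We can therefore declare most of the zeros without fitting anything.

### 3.1 Envelopes and the algorithm

**Definition 2.** An *envelope* at the threshold $s$ consists of known constants $c_k$ and functions $h_k(z)\ge0$, where $h_k$ is computed from $z_k$ and the fit for fold $k$. For every learner we require

$$\mathbb E\,h_k(Z_k,z_{-k})\le c_k\ \text{ for all }z_{-k},\qquad H(z):=\sum_kh_k(z)\ge1\ \text{ whenever }S(z)\le s.$$

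Its *cost* is $c=\sum_kc_k$, and we require $c\le1$.

The choice $h_k=c_k=1/K$ is always an envelope of cost one.

**Algorithm 1 (thinned permutation test).** Compute $s=S(z^{\rm obs})$ and choose an envelope at $s$. Independently for $b=1,\dots,B$:

1. Select fold $k$ with probability $c_k$. With the remaining probability, set $I_b=0$ and go to the next $b$.
2. Draw $z_{-k}$ uniformly and make the fit for fold $k$.
3. Select each $z_k\in\Omega_k$ with probability $h_k(z)/(c_k|\Omega_k|)$. With the remaining probability, set $I_b=0$ and go to the next $b$.
4. Make the other $K-1$ fits at $z$. If $S(z)\le s$, set $I_b=1$ with probability $1/H(z)$. Otherwise set $I_b=0$.

Return (3).

**Theorem 1.** *Fix the data, the learner and $z^{\rm obs}$.*

*(a) With an envelope of cost $c$, Algorithm 1 produces independent Bernoulli$(p^*)$ variables $I_1,\dots,I_B$, using at most $K(1+cB)$ fits on average.*

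*(b) If $S=F(p_1,\dots,p_K)$, there is an envelope of cost $W(s)$. It has the form $h_k=\phi_k(p_k)$ and $c_k=\int_0^1\phi_k$, with each $\phi_k$ nonincreasing.*

By (a), the thinned test has the same level as the fully refitted test, and the same power against every alternative. The statement is conditional on $z^{\rm obs}$, which is why the envelope may depend on the observed statistic. The proof is in Appendix A.1.

**Implementation.** For the envelopes in (b) it is not necessary to enumerate $\Omega_k$. Suppose that $p_k$ is itself a Monte Carlo p-value based on $n$ held-out permutations, and regard these as part of $z_k$. In step 3, draw $n+1$ uniform assignments of fold $k$ and compute the p-value $p_{k,i}$ of each against the rest. Let the $i$th play the observed role with probability $\phi_k(p_{k,i})/\{(n+1)c_k\}$. By exchangeability this gives the required law. Each fit is thus accompanied by one ordinary held-out permutation test.

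### 3.2 Envelopes for Fisher's rule and for the pooled statistic

For Fisher's rule, let $\bar p=s^{1/K}$ be the geometric mean of the observed fold p-values. Two choices of $\phi_k(u)$ are

$$\mathbb 1\{u\le\bar p\}\qquad\text{and}\qquad\frac1K\max\Big\{0,\log\frac{\mathrm e\bar p}{u}\Big\}.$$

In both cases $\sum_k\phi_k(u_k)\ge1$ whenever $\prod_ku_k\le\bar p^K$. Integrating them, and taking $U_1=\dots=U_K$ for a lower bound, recovers the known estimate (Vovk and Wang, 2020)

$$\bar p\le W(s)\le\min\{K,\mathrm e\}\,\bar p.\tag{4}$$

So about a fraction $\bar p$ of the permutations needs refitting.

One may prefer to pool the folds in $\mathcal H_{\mathcal Y}$. For matched pairs we can write $V_k=\bar V_k+\sum_j\varepsilon_jv_j$, where $\varepsilon_j=\pm1$ records which unit of pair $j$ is treated, and $\bar V_k$ and $v_j$ are determined by the fit. Let $G_k=\sum_j\varepsilon_jv_j/(\sum_j\|v_j\|^2)^{1/2}$, with $0/0=0$.

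**Proposition 1.** *For $S=-\|K^{-1}\sum_kG_k\|$ and $a>0$, there is an envelope at $s=-a$ of cost at most $2\exp(-a^2/2)$.*

We derive this envelope in Appendix B.2.

## 4 The Number of Fits Needed for an Exact Test

### 4.1 Optimality of thinning

A competing test might be cheaper because it does not try to reproduce (3). We ask much less of it. It need only reject when $p^*$ is extremely small, and we charge it for fits only in those cases.

**Theorem 2.** *Let $F$ be a combination rule, let $s$ be in its range, and let $\pi,\delta\in(0,1]$. Consider a black-box test that has level $\alpha$ for general learners. Suppose that whenever $S(z^{\rm obs})\le s$ and $p^*\le\delta$, it rejects with probability at least $\pi$ and makes at most $N$ fits on average. Then*

$$N\ge\pi^2\,\frac{K\,W(s)}{\alpha}.$$

The proof is in Appendix A.2. Algorithm 1 with $B=\lceil1/\alpha\rceil-1$ rejects with probability $(1-p^*)^B\ge1-p^*/\alpha$. For $\delta<\alpha$ it therefore satisfies the hypotheses with

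$$\pi=1-\frac\delta\alpha,\qquad N=K+\frac{K\,W(s)}{\alpha}.$$

As $\delta\to0$ the two bounds differ only by the $K$ fits on the observed data. The factor by which the merged p-value $W$ misses the level is thus the number of times the $K$ models must be trained.

### 4.2 The worst-case cost for doubly robust kernel statistics

For the rest of this section, $S$ is Fisher's rule applied to the p-values (1) of DATE or DETT. We assume that the covariate space is infinite and that $y\mapsto\ell(y,\cdot)$ is not constant. A problem, meaning a data set together with a learner, has *few ties* if no value of $\|V_k(Z_k,z_{-k})\|$ has probability above $\alpha$, for any $k$ and $z_{-k}$.

Thinning saves little when the fold p-values are large. In that case, however, ones appear quickly and we can stop early, as in Besag and Clifford (1991). The two devices together give a saving on every data set.

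**Proposition 2.** *Run Algorithm 1 with the envelope of cost $\min\{1,\mathrm e\bar p\}$, and stop without rejecting once $\lfloor\alpha(B+1)\rfloor$ ones have appeared. The decision has the same law as that of the fully refitted test at level $\alpha$. On every problem with few ties, and for every $z^{\rm obs}$, the expected number of fits is at most $K+4K\alpha^{1/K}(B+1)$.*

We also consider smaller training sets. In the *cyclic design of width $r$*, the models for fold $k$ are trained on folds $k-1,\dots,k-r$ modulo $K$. Ordinary cross-fitting is the case $r=K-1$.

Call a black-box test *adequate* if, on problems with few ties, it has level $\alpha$ and rejects with probability at least $1/2$ whenever $p^*\le\alpha/2$. Let $N_r(\alpha)$ be the infimum, over adequate tests, of the largest expected number of fits on these problems.

**Theorem 3.** *For ordinary cross-fitting and every $\alpha\in(0,1)$,*

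$$\frac1{87K}\,\alpha^{-(K-1)/K}\le N_{K-1}(\alpha)\le9K\,\alpha^{-(K-1)/K}.$$

*For fixed $K$ and $1\le r\le K-1$, we have $N_r(\alpha)=\alpha^{-r/K+o(1)}$ as $\alpha\to0$.*

The lower bounds use only matched pairs and the true propensity score. The learner for the conditional mean embedding is their only unknown.

The scheme of Fawkes et al. (2022) draws its training permutations before any model is fitted. A natural extension to cross-fitting would draw a few permutations of each fold and use all their combinations. This is oblivious, and no such scheme gives a polynomial saving.

**Theorem 4.** *For ordinary cross-fitting there is a constant $c_K'>0$ such that, for all small $\alpha$, every adequate oblivious test makes at least*

$$\frac{c_K'}{\alpha\log^{K-1}(1/\alpha)}$$

*fits on average on some problem with few ties.*

These three results are proved in Appendices A.3 to A.5.

## 5 Numerical Examples

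The law of the thinned test is known exactly, so we evaluate the bounds directly and report no simulations. Table 1 combines Theorem 1 with (4).

| Folds | Full refitting | $\bar p=0.05$ | $\bar p=0.01$ | $\bar p=0.001$ |
|---|---|---|---|---|
| $K=2$ | 20000 | 2002 | 402 | 42 |
| $K=5$ | 50000 | 6800 | 1364 | 141 |

*Table 1: Bounds on the expected number of fits for Fisher's rule with $B=9999$, rounded to the nearest integer.*

The saving is largest at the small levels used when many outcomes are screened. Suppose that $\alpha=10^{-6}$ and that two folds each give a p-value of $10^{-4}$. Neither a single split nor the merged p-value rejects. If the fold p-values happen to be independent and uniform under permutation, then $p^*\approx1.9\times10^{-7}$. The fully refitted test with $B=10^7-1$ then rejects with probability above $0.999$, using $2\times10^7$ fits. Algorithm 1 has the same rejection probability and uses about $4000$ fits. Its validity does not rely on that independence.

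## 6 Conclusion

We have shown that a cross-fitted permutation test can be simulated exactly while refitting a fraction of the permutations equal to its worst-case p-value, and that no black-box test can guarantee a smaller cost. For doubly robust kernel statistics with Fisher's rule, this lowers the number of fits from order $1/\alpha$ to order $\alpha^{-(K-1)/K}$.

The sharp constant in Theorem 2 is proved for general learners. For the kernel statistics we obtain the order in $\alpha$, and for cyclic designs the exponent. Other designs, and the optimality of Proposition 1, remain open. The lower bounds are worst-case statements, and a learner with known structure may need fewer fits.

## A Proofs

### A.1 Proof of Theorem 1

**(a)** The probabilities in step 3 sum to at most one by Definition 2. An iteration reaches step 4 with the assignment $z$ with probability

$$\sum_{k:\,c_k>0}c_k\cdot\frac{|\Omega_k|}{|\Omega|}\cdot\frac{h_k(z)}{c_k|\Omega_k|}=\frac{H(z)}{|\Omega|},$$

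because $c_k=0$ forces $h_k=0$. Since $H\ge1$ on $\{S\le s\}$, step 4 is well defined, and

$$P(I_b=1)=\sum_{z:\,S(z)\le s}\frac{H(z)}{|\Omega|}\cdot\frac1{H(z)}=p^*.$$

The iterations are independent. Each makes no fit with probability $1-c$, and at most $K$ fits otherwise.

**(b)** We use the duality theorem of Kellerer (1984). For Borel probability measures $\nu_k$ on Polish spaces and a closed subset $A$ of the product, the supremum of the probability of $A$ over all couplings equals the infimum of $\sum_k\int\phi_k\,d\nu_k$. The infimum is over integrable real functions with $\sum_k\phi_k(u_k)\ge\mathbb 1_A(u)$ for all $u$. Apply this to uniform measures on $(0,1]$ and $A=\{F\le s\}$.

For any feasible family we have $\sum_k\inf\phi_k\ge0$. After adding constants that sum to zero, we may assume that all $\phi_k\ge0$. Now replace $\phi_k(u)$ by $\min\{1,\inf_{v\le u}\phi_k(v)\}$. This does not increase the integrals. It preserves feasibility because $A$ is closed under decreasing any coordinate.

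We may therefore restrict to nonincreasing functions with values in $[0,1]$. By Helly's selection theorem a minimising sequence has a pointwise convergent subsequence. The limit is feasible, and by bounded convergence its cost is $W(s)$. Finally, (2) and monotonicity give $\mathbb E\,\phi_k(p_k(Z_k,z_{-k}))\le\int_0^1\phi_k$. ∎

### A.2 Proof of Theorem 2

We hide random labels inside the learner. Let $\mathcal I$ be a finite set, and attach to each possible fit at most one *index* in $\mathcal I$. For each vector of *labels* $\xi\in\{0,\dots,J\}^{\mathcal I}$, let $\mathcal A_\xi$ be a learner whose output on a fit depends on $\xi$ only through the label of the index of that fit.

Let $C\subseteq\Omega$. Suppose that for each $z\in C$, the set $I(z)$ of indices of the $K$ fits at $z$ has $d$ elements. Call $(z,\xi)$ *distinguished* if $z\in C$ and some index in $I(z)$ has a strictly larger label than every other index in $\mathcal I$.

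**Lemma 1.** *Suppose that a test has level $\alpha$ for every $\mathcal A_\xi$. Suppose also that at every distinguished pair it rejects with probability at least $\pi$ and makes at most $N$ fits on average. Then for every law $Q$ with full support on $\{0,\dots,J\}$,*

$$\alpha\ge\pi\,d\,P(Z\in C)\sum_{j=1}^JQ(j)\,\rho_j^{\,N/\pi-1},\qquad\rho_j=Q(\{0,\dots,j-1\}).\tag{5}$$

*In particular, if $J=1$ then $N\ge\pi^2d\,P(Z\in C)/(\mathrm e\alpha)$.*

*Proof.* Draw the labels independently from $Q$, and fix the observed assignment $z\in C$. Say that an index is *touched* if the test makes a fit with that index. For $i\in I(z)$ and $j\ge1$, let $E_{ij}$ be the event that the test rejects, $\xi_i=j$, and every other touched index has a label below $j$. Every index in $I(z)$ is touched, so these events are disjoint.

Let $P'$ be the law under which $\xi_i=j$ and the other labels are independent draws from $Q$ conditioned to be below $j$. Under $P'$ the pair $(z,\xi)$ is always distinguished.

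Fix the internal randomness of the test. A run is then determined by the labels of the indices it touches. Consider a run that is possible under $P'$, makes $n$ fits and touches $n'\le n$ indices. Its probability under independent labels is $Q(j)\rho_j^{\,n'-1}$ times its probability under $P'$. Hence

$$P(E_{ij})\ge Q(j)\,\mathbb E'\big[\mathbb 1\{\text{reject}\}\,\rho_j^{\,n-1}\big]\ge Q(j)\,\pi\,\rho_j^{\,N/\pi-1}.$$

The last step is Jensen's inequality, using $P'(\text{reject})\ge\pi$ and $\mathbb E'[n\mid\text{reject}]\le N/\pi$. Sum over $i$ and $j$ and average over $z$. The overall rejection probability is at most $\alpha$, which gives (5).

For $J=1$ take $Q(1)=\pi/N$, and use $(1-x)^{1/x-1}\ge1/\mathrm e$ for $x\in(0,1)$. ∎

We now construct the learners. Fix $\epsilon>0$ and $\gamma\in(0,1)$.

**Step 1: a discrete coupling on the threshold.** Take $U$ with uniform marginals and $P(F(U)\le s)\ge W(s)-\epsilon$. Round each coordinate down to a power of $\gamma$. The result $U'$ takes countably many values, and satisfies $F(U')\le F(U)$ and $P(U_k'\le u)\le u/\gamma$.

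Keep finitely many values of $U'$ that have $F\le s$ and total probability at least $W(s)-2\epsilon$. Move each along the segment towards $(1,\dots,1)$ until $F=s$. This does not decrease any coordinate.

Let $M$ be a large power of two, and list a kept value of probability $q$ exactly $\lfloor\gamma^2qM\rfloor$ times. Index the list as $v(a)$ for $a$ in a subset $C_0$ of $\mathbb Z_M$. For large $M$ we have $M^{-(K-1)}\le\delta$, and for all $a\in C_0$, all $k$ and all $u>0$,

$$F(v(a))=s,\qquad\frac{\#\{a\in C_0:v_k(a)\le u\}}M\le\gamma u,\qquad\frac{|C_0|}M\ge\gamma^2W(s)-3\epsilon.\tag{6}$$

**Step 2: separated perturbations.** We choose $\gamma=\lambda_J<\lambda_{J-1}<\dots<\lambda_0<1$ recursively. Given $\lambda_j$, let $s_j$ be the largest value of $F$ obtained by multiplying one coordinate of one $v(a)$ by $\lambda_j$. Strict monotonicity gives $s_j<s$. By continuity there is $\lambda_{j-1}\in(\lambda_j,1)$ with $F(\lambda_{j-1}v(a))>s_j$ for every $a\in C_0$.

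**Step 3: the learners.** Give each fold $\log_2M$ matched pairs and identify $\Omega_k$ with $\mathbb Z_M$. Put $a(z)=z_1+\dots+z_K$ and $C=\{z:a(z)\in C_0\}$. Let each fit $(k,z_{-k})$ be its own index, so that $d=K$. Define

$$p_k(z)=\begin{cases}\lambda_{\xi(k,z_{-k})}\,v_k(a(z)),&z\in C,\\1,&z\notin C.\end{cases}$$

For fixed $z_{-k}$ the sum $a(Z_k,z_{-k})$ is uniform. Since every $\lambda_j\ge\gamma$, the middle inequality of (6) gives (2).

Let $(z,\xi)$ be distinguished, with the largest label $j$ at the index $(k,z_{-k})$. Then $S(z)\le s_j<s$. If $z'_{-k}\ne z_{-k}$, all the indices of $z'$ have labels below $j$. In that case $S(z')>s_j$: this follows from Step 2 if $z'\in C$, and from $F(1,\dots,1)\ge s$ otherwise. Thus $p^*\le M^{-(K-1)}\le\delta$, and Lemma 1 applies.

Take $Q$ uniform. As $J\to\infty$ the sum in (5) tends to $\int_0^1x^{N/\pi-1}dx=\pi/N$. Therefore

$$\alpha\ge\frac{\pi^2K}{N}\big(\gamma^2W(s)-3\epsilon\big).$$

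Let $\epsilon\to0$ and $\gamma\to1$. ∎

### A.3 Proof of Proposition 2

The p-value (3) is at most $\alpha$ exactly when there are fewer than $\lfloor\alpha(B+1)\rfloor$ ones. Stopping therefore does not change the decision. The expected number of iterations is at most $(B+1)\min\{1,\alpha/p^*\}$.

Let $s=\Pi(z^{\rm obs})$. Given $z_{-1}$, the p-value (1) satisfies $P(p_1\le u)=u$ at each value $u$ that it takes. With few ties, the smallest such value and the gaps between consecutive values are at most $\alpha$. Hence

$$p^*\ge P(p_1(Z)\le s)\ge s-\alpha.$$

Write $c(s)$ for the cost of the envelope. Suppose only that $c(s)$ is nondecreasing and $c(s)/s$ is nonincreasing on $(0,\infty)$. If $p^*\le\alpha$, then $c(s)\le c(2\alpha)$. Otherwise $c(s)\le c(2p^*)\le c(2\alpha)p^*/\alpha$. By Wald's identity, the expected number of fits is at most

$$K+K\,c(s)\,(B+1)\min\{1,\alpha/p^*\}\le K+K(B+1)\,c(2\alpha).\tag{7}$$

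For $c(s)=\min\{1,\mathrm es^{1/K}\}$ we have $c(2\alpha)\le\mathrm e\sqrt2\,\alpha^{1/K}<4\alpha^{1/K}$. ∎

### A.4 Proof of Theorem 3

**Upper bounds.** Take $B+1=\lceil1/\alpha\rceil\le2/\alpha$. The test rejects with probability at least $1-p^*/\alpha$, so it is adequate. For $r=K-1$, Proposition 2 gives the stated bound.

For general $r$ we modify each iteration. Let $\bar p=s^{1/K}$. If $\bar p>1/\mathrm e$, refit on a uniform assignment and put $c(s)=1$. Otherwise put

$$\kappa=\frac1{\log(1/\bar p)},\qquad f(u)=\kappa u^{\kappa-1},\qquad c(s)=f(\bar p)^{-(K-r)}=\{\mathrm e\bar p\log(1/\bar p)\}^{K-r}\le1.$$

Here $f$ is a nonincreasing density on $(0,1]$.

With probability $1-c(s)$ return zero. Otherwise choose uniformly one of the $K$ windows $A$ of $K-r$ cyclically consecutive folds, and draw the $r$ folds outside $A$ uniformly. Go through $A$ in order. When we reach fold $k$, its training folds have already been drawn. Make its fit and select $z_k$ with probability $f(p_k(z))/|\Omega_k|$, returning zero with the remaining probability. By (2) these probabilities sum to at most one.

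This reaches $z$ with probability $H(z)/|\Omega|$, where

$$H(z)=\frac{c(s)}K\sum_A\prod_{k\in A}f(p_k(z))\ge c(s)\,f\big(\Pi(z)^{1/K}\big)^{K-r}.$$

The inequality is that of the arithmetic and geometric means, as each fold lies in $K-r$ windows. Thus $H\ge1$ on $\{\Pi\le s\}$. Make the remaining $r$ fits and finish as in step 4.

The output is Bernoulli$(p^*)$, and an iteration makes at most $Kc(s)$ fits on average. The function $c$ has both monotonicity properties needed for (7). Hence $N_r(\alpha)=O(\alpha^{-r/K}\log^{K-r}(1/\alpha))$.

**A family of doubly robust problems.** For a word $w\in\{0,1\}^m$, put $\langle w\rangle=2^{-m}+\sum_{j=1}^m2^{-j}w_j$. Then $\langle w\rangle\le2^{-L}$ exactly when the first $L$ bits of $w$ are zero. Write $\oplus$ for bitwise addition modulo two. The next lemma is derived in Appendix B.1.

**Lemma 2.** *For every $m$ there are a data set of matched pairs and maps $z_k\mapsto b^k\in\{0,1\}^m$, taking uniform assignments to uniform words, with the following property. Let $\eta^k\in\{0,1\}^m$ be any function of the assignment of the training folds of fold $k$. Then there is a learner for which the p-values (1), for both DATE and DETT, are $p_k=\langle b^k\oplus\eta^k\rangle$. Each value of the held-out statistic has probability $2^{-m}$.*

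We call $\eta^k$ the *guess* of fold $k$. Below, $m$ is large enough for all the prefixes we use, and $2^{-m}\le\alpha/4$. The problems therefore have few ties.

In both lower bounds we apply Lemma 1 with $J=1$, $\pi=1/2$ and $\mathcal I=\{0,1\}^m$. A fit has index $b^1$ if it is trained on fold 1, and no index otherwise. Thus $d=1$. It suffices to show that $p^*\le\alpha/2$ at distinguished pairs, for then

$$N_r(\alpha)\ge\frac{P(Z\in C)}{4\mathrm e\alpha}.\tag{8}$$

**Lower bound for $r=K-1$.** Let $w=b^1\oplus\dots\oplus b^K$, and let $R$ be the power of two in $[K,2K)$. Choose words $\theta_1=0,\theta_2,\dots,\theta_K$ with distinct prefixes of length $\log_2R$. Fold $k$ sees every word except $b^k$, so we can choose the guesses to give

$$p_k=\langle w\rangle\ \text{ if }\xi(b^1)=1,\qquad p_k=\langle w\oplus\theta_k\rangle\ \text{ if }\xi(b^1)=0.$$

Fold 1 does not need the label, since $\theta_1=0$.

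When all labels are zero, at most one fold has $p_k\le1/R$. Then $\Pi\ge R^{-(K-1)}\min_kp_k$, and a union bound gives $P(\Pi(Z)\le u)\le R^Ku$ for every $u>0$.

Let $L$ be the least integer with $(R2^{-L})^K\le\alpha/4$, and let $C$ be the set where the first $L$ bits of $w$ vanish. At a distinguished pair, $\Pi(z)\le2^{-LK}$, and every assignment with a different word $b^1$ has label zero. Hence $p^*\le\alpha/4+2^{-m}\le\alpha/2$. Moreover,

$$P(Z\in C)=2^{-L}>\frac{(\alpha/4)^{1/K}}{2R}>\frac{\alpha^{1/K}}{8K}.$$

The claim follows from (8) and $32\mathrm e<87$.

**Lower bound for general $r$.** A product of $K$ independent uniform variables has distribution function $u\sum_{j<K}\log^j(1/u)/j!$. Let $\tau_\alpha$ be its $\alpha/4$ quantile, so that $\tau_\alpha\asymp\alpha/\log^{K-1}(1/\alpha)$.

Take $m$ to be a multiple of $\log_2R$, and read each word as a string of symbols in the field $\mathbb F_R$. Fix distinct points $\zeta_1,\dots,\zeta_K\in\mathbb F_R$. We say that fold $k$ *interpolates* if, at each position, it takes the polynomial of degree below $r$ whose value at $\zeta_l$ is the symbol of $b^l$ for each training fold $l$, and guesses its value at $\zeta_k$.

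The folds trained on fold 1 are $2,\dots,r+1$. Let them interpolate if $\xi(b^1)=1$, and guess the zero word otherwise. Let the other folds always interpolate.

Suppose that all labels are zero. In the order $2,3,\dots,K,1$, each guess then depends only on earlier folds. The p-values are therefore independent and uniform on $\{2^{-m},2\cdot2^{-m},\dots,1\}$, so $P(\Pi(Z)\le\tau_\alpha)\le\alpha/4$.

Let $L$ be the least integer with $R^{-LK}\le\tau_\alpha$. Let $C$ be the set where, at each of the first $L$ positions, the $K$ symbols are the values of one polynomial of degree below $r$. At a distinguished pair every fold interpolates, so $p_k(z)\le R^{-L}$ for all $k$. As before, $p^*\le\alpha/4+2^{-m}\le\alpha/2$. Finally,

$$P(Z\in C)=R^{-L(K-r)}\ge(\tau_\alpha/R^K)^{1-r/K}.$$

By (8), $N_r(\alpha)\ge\alpha^{-r/K+o(1)}$. ∎

### A.5 Proof of Theorem 4

We use Lemma 2 and the quantile $\tau_\alpha$ from Appendix A.4. Choose $L_1$ with $4\alpha\le2^{-L_1}<8\alpha$, and let $L_2$ be the least integer with $2^{-L_1-L_2}\le\tau_\alpha$. Then $2^{L_2}<16\alpha/\tau_\alpha$, and $1\le L_2\le L_1$ for small $\alpha$. Let $u$ be the first $L_1$ bits of $b^1$, and $v$ the first $L_2$ bits of $b^2$. Guesses are padded with zeros to length $m$.

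For an injection $\sigma:\{0,1\}^{L_2}\to\{0,1\}^{L_1}$, define a learner $\mathcal A_\sigma$ as follows. Fold 1 guesses $\sigma(v)$. Fold 2 guesses $\sigma^{-1}(u)$ if $u$ is in the range of $\sigma$, and zero otherwise. All other folds guess zero.

Suppose that the observed prefixes satisfy $u_0=\sigma(v_0)$. Let $\mathcal A'_\sigma$ be the same learner, except that fold 2 guesses zero whenever $u\ne u_0$. Under $\mathcal A'_\sigma$ we have $\Pi(z^{\rm obs})\le2^{-L_1-L_2}\le\tau_\alpha$.

At every assignment, the p-values of $\mathcal A'_\sigma$ agree with those of one of two learners: one in which fold 2 always guesses zero, and one in which it always guesses $v_0$. Each of these gives independent p-values, by the order $2,\dots,K,1$. So $p^*\le\alpha/4+\alpha/4$, and an adequate test rejects under $\mathcal A'_\sigma$ with probability at least $1/2$.

Now draw $\sigma$ and $z^{\rm obs}$ uniformly and independently. The event $u_0=\sigma(v_0)$ has probability $2^{-L_1}$. Given this event and $z^{\rm obs}$, each $u\ne u_0$ is in the range of $\sigma$ with probability

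$$\frac{2^{L_2}-1}{2^{L_1}-1}\le2^{L_2-L_1}.$$

The learners $\mathcal A_\sigma$ and $\mathcal A'_\sigma$ differ only on fits for fold 2 with such a prefix $u$. Given $z^{\rm obs}$, the list of fits of an oblivious test is independent of $\sigma$. If its expected length is always at most $N$, it contains such a fit with probability at most $N2^{L_2-L_1}$.

The test has level $\alpha$ under every $\mathcal A_\sigma$, so

$$\alpha\ge2^{-L_1}\big(\tfrac12-N2^{L_2-L_1}\big).$$

Since $\alpha2^{L_1}\le1/4$, we obtain $N\ge2^{L_1-L_2}/4\ge\tau_\alpha/(512\alpha^2)$. ∎

## B Derivations for the Kernel Statistics

### B.1 Derivation of Lemma 2

Give each fold $m+1$ pairs, numbered $j=0,\dots,m$, with covariates $(x_j,x_j')$. Take all covariates distinct, all propensities equal to $1/2$, and all outcomes equal to $y_0$. Choose $y_1$ with $\Delta=\ell(y_0,\cdot)-\ell(y_1,\cdot)\ne0$.

Let the learner return $\hat e=1/2$ and, for both treatments,

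$$\hat\mu_{Y\mid X=x,T=t}=\ell(y_0,\cdot)-g(x)\Delta,\qquad0\le g(x)\le1.$$

This is the embedding of a distribution on $\{y_0,y_1\}$. The function $g$ may depend on the training assignment in any way. Both $V_k^{\rm DATE}$ and $V_k^{\rm DETT}$ are positive multiples of

$$\sum_i(2t_i-1)g(x_i)\Delta=\sum_{j=0}^m\varepsilon_j\beta_j\Delta,\qquad\beta_j=g(x_j)-g(x_j'),$$

where $\varepsilon_j=1$ if the first unit of pair $j$ is treated and $\varepsilon_j=-1$ otherwise.

Any values $\beta_j\in[-1,1]$ are possible. Take $\beta_0=1$ and $\beta_j=2^{-j}(-1)^{\eta_j^k}$ for $j\ge1$. Define the word $b^k$ by $(-1)^{b_j^k}=\varepsilon_0\varepsilon_j$. It is uniform when the signs are uniform. Then

$$\Big|\sum_{j=0}^m\varepsilon_j\beta_j\Big|=1+\sum_{j=1}^m2^{-j}(-1)^{b_j^k+\eta_j^k}=2+2^{-m}-2\langle b^k\oplus\eta^k\rangle.$$

The statistic is thus a strictly decreasing function of $\langle b^k\oplus\eta^k\rangle$. Given the training folds, this quantity is uniform on $\{2^{-m},2\cdot2^{-m},\dots,1\}$, so it equals the p-value (1). ∎

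### B.2 Derivation of Proposition 1

Rescale so that $G_k=\sum_j\varepsilon_jv_j$ with $\sum_j\|v_j\|^2\le1$. Expand $\|G_k\|^{2n}$ into products of signs and inner products. Each product of signs has expectation zero or one, so the Cauchy–Schwarz inequality gives

$$\mathbb E\|G_k\|^{2n}\le\mathbb E\Big(\sum_j\varepsilon_j\|v_j\|\Big)^{2n}.$$

Summing the power series of $\cosh$, we find for every fit that

$$\mathbb E\cosh(a\|G_k\|)\le\prod_j\cosh(a\|v_j\|)\le\exp(a^2/2).$$

Take

$$h_k=\frac{\cosh(a\|G_k\|)}{K\cosh(a^2)},\qquad c_k=\frac{\exp(a^2/2)}{K\cosh(a^2)}.$$

If $\|K^{-1}\sum_kG_k\|\ge a$, the average of the $\|G_k\|$ is at least $a$, and convexity gives $H\ge1$. The cost is $\exp(a^2/2)/\cosh(a^2)\le2\exp(-a^2/2)$. If it exceeds one, use the envelope $h_k=c_k=1/K$. ∎
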